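# Central Primitives and the Cut Locus on Riemannian Manifolds: the Critical Order is 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Karcher mean $y$ of a probability $P$ satisfies the barycentric equation when its cut locus has probability zero. Lytchak and Huckemann proved that this condition is automatic on complete manifolds of finite dimension. We study local minimizers of the expected $\alpha$-th power of the distance, for laws with a moment of order $\alpha-1$. The Riemannian manifold is smooth and without boundary, but it may be incomplete and it may be modelled on a separable Hilbert space. We prove that the cut locus, defined as the set of endpoints of multiple or conjugate minimizing geodesics, is negligible, and that the barycentric equation holds, whenever $\alpha>4/3$. The same is true for every $\alpha>0$ if $P(B(y,r))=o(r^{4/3-\alpha})$.

Both conditions are optimal: every manifold of finite dimension at least two has a complete metric for which neither can be relaxed. Some left invariant metrics on 3D rotations have this property. On complete manifolds of finite dimension at least two, we also determine exactly which points can carry mass when $1<\alpha<2$.

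**Key-words:** Riemannian geometry, Karcher mean, Fréchet $p$-mean, median, cut locus.

## 1 Introduction

The location of a random vector is usually summarized by a point minimizing the expectation of a power $\alpha$ of the distance. One gets the mean for $\alpha=2$, the median for $\alpha=1$, and a compromise between efficiency and robustness in between. On a Riemannian manifold, such points are called *central primitives of order $\alpha$* in [Pennec, 2004]. The local minimizers of order 2 are the Karcher means [Karcher, 1977].

To compute with such a point $y$, we need an equation. On a complete manifold of finite dimension, Theorem 2 of [Pennec, 2004] states that the variance has gradient $-2\int\overrightarrow{yz}\,dP(z)$ when the cut locus $C(y)$ has probability zero. Hence either a Karcher mean solves $\int\overrightarrow{yz}\,dP(z)=0$, or its cut locus carries mass. [Lytchak and Huckemann, 2025] showed that the second case never occurs.

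This article asks for which orders and which manifolds that conclusion survives. Under a moment assumption, we show that neither completeness nor finite dimension is needed, and that the conclusion holds for all $\alpha>4/3$. At $\alpha=4/3$ it can already fail, for a law supported by three points of a compact manifold.

The rest of this section introduces the geometric tools. Section 2 states the characterization and shows that it is optimal. Section 3 treats Lie groups. The two main proofs are in the appendices.

### 1.1 Riemannian metric, distance and geodesics

Throughout, $\mathcal M$ is a connected, separable, metrizable $C^\infty$ manifold without boundary, modelled on $\mathbb R^n$ or on a separable Hilbert space. Its Riemannian metric is smooth and induces the model topology on each tangent space. We write $d$ for the length distance. Completeness is assumed only where stated.

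We use the standard local theory [Lang, 1999]: the Gauss lemma, the smoothness of $d^2$ near the diagonal, and the fact that short geodesics are minimizing.

Fix a point $y$ and an orthonormal basis $(b_j)$ of $T_y\mathcal M$, and write $\ell=\ell(z)=d(y,z)$. Choose $\rho>0$ so small that $\exp_y$ maps the ball of radius $8\rho$ diffeomorphically onto $B(y,8\rho)$, with $\ell(\exp_yv)=|v|$, and that $d(\exp_yv,\exp_yw)^2$ has bounded derivatives up to order four there. Then
$$\big|\,d(\exp_yv,\exp_yw)-|v-w|\,\big|\le K|v|^2|v-w|\qquad(|v|,|w|\le2\rho).\tag{1}$$
Indeed, $d(\exp_yv,\exp_y(v+h))^2-|h|^2$ vanishes with its first derivatives on $\{v=0\}$ and on $\{h=0\}$. It is therefore $O(|v|^2|h|^2)$ by Taylor's formula. We also require $8K\rho^2\le1$. Any smaller $\rho$ has the same properties.

### 1.2 Exponential map and cut locus

The *cut locus* $C(y)$ is the set of points $z\neq y$ such that one of the following holds:

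- two minimizing geodesics join $y$ to $z$;
- there is a minimizing geodesic $\tau\mapsto\exp_y(\tau u)$, $0\le\tau\le\ell$, from $y$ to $z$, and the differential of $\exp_y$ at $\ell u$ is not injective.

On a complete manifold of finite dimension, this is the usual cut locus. We call $z$ *far* if $\ell\ge2\rho$. All points of $C(y)$ are far. A set is said to have probability zero if it is contained in a Borel null set.

### 1.3 Excess and defect of a point

For a far point $z$, a unit vector $u$ and any vector $v$, put
$$\begin{aligned}e_z(u)&=\rho+d(\exp_y\rho u,z)-\ell,\\ L_z(v)&=\sup_{|u|=1}\big(\langle u,v\rangle-e_z(u)\big),\qquad D_z(v)=L_z(v)+L_z(-v).\end{aligned}\tag{2}$$
The *excess* $e_z(u)\ge0$ is the extra length needed to reach $z$ when leaving $y$ in the direction $u$. It vanishes at the initial velocity of every unit speed minimizing geodesic to $z$. The function $L_z$ is convex and 1-Lipschitz, and all three quantities are continuous in $z$. For all unit vectors $u,u'$, the *defect* $D_z$ satisfies
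$$D_z(v)\ge|\langle u-u',v\rangle|-e_z(u)-e_z(u').\tag{3}$$

**Lemma 1 (The distance as a Legendre transform).** *For every far point $z$, we have $\inf e_z=0$, so that $L_z(0)=0$ and $D_z\ge0$. Moreover, uniformly in $z$,*
$$d(\exp_yv,z)=\ell-L_z(v)+O(|v|^2)\qquad(|v|\le\rho/2).$$

**Proof:** Every path from $\exp_yv$ to $z$ meets the sphere of radius $\rho$ around $y$. Thus $d(\exp_yv,z)$ is the infimum over $u$ of $d(\exp_yv,\exp_y\rho u)+d(\exp_y\rho u,z)$. Taking $v=0$ gives $\inf e_z=0$. By (1), the first term equals $\rho-\langle u,v\rangle+O(|v|^2)$, uniformly in $u$. ∎

Decreasing $\rho$ if necessary, we see that for every $z\ne y$ the limit
$$L_z^0(v)=\lim_{t\downarrow0}\frac{\ell-d(\exp_ytv,z)}{t}$$
exists. It is the directional derivative at $0$ of a convex function, hence the support function of a nonempty convex subset of the unit ball.

Let $N(y)$ be the set of $z\neq y$ for which $L^0_z$ is not linear. Equivalently, $L_z^0(b_j)+L_z^0(-b_j)>0$ for some $j$, so $N(y)$ is Borel. Its points are far. For $z\notin N(y)$, $z\neq y$, we define $\overrightarrow{yz}$ by
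$$\langle\overrightarrow{yz},v\rangle=\ell\,L_z^0(v).$$

If a minimizing geodesic to $z$ has unit initial velocity $u$, then $L_z^0\ge\langle u,\cdot\rangle$. Consequently, points reached by two minimizing geodesics lie in $N(y)$. Outside $N(y)$, the vector $\overrightarrow{yz}=\ell u$ is the usual logarithm whenever a minimizing geodesic exists. On a complete manifold of finite dimension, $N(y)\subset C(y)$.

## 2 Central primitives on a Riemannian manifold

### 2.1 Central values of order $\alpha$

**Definition 1 (Central primitive).** Let $\alpha>0$ and $o\in\mathcal M$. Let $P$ be a Borel probability with $\int(1+d(o,z))^{\alpha-1}dP(z)<\infty$. A *central primitive of order $\alpha$* is a local minimizer of
$$V_\alpha(x)=\int\big(d(x,z)^\alpha-d(o,z)^\alpha\big)\,dP(z).\tag{4}$$

This moment condition is assumed from now on. It is automatic for $\alpha\le1$. The subtracted term only changes the usual functional by a constant when the latter is finite.

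**Earlier characterizations.** All the works in this paragraph concern complete manifolds of finite dimension. For $\alpha=2$, [Le and Barden, 2014] studied the mass of the points reached by several minimizing geodesics. [Lytchak and Huckemann, 2025] completed that argument and treated the conjugate points, using the theorem of [Générau, 2020] that the Laplacian of the distance is $-\infty$ on the cut locus in the barrier sense. They also discuss other exponents and noncomplete manifolds. Their proof relies on semiconcavity, which $d^\alpha$ loses on the diagonal when $\alpha<2$. For $1<\alpha<2$, uniqueness of the geodesics is known from first order arguments, and it fails for $\alpha=1$; see [Huckemann and Lytchak, 2026, §4.3]. To our knowledge, the case of conjugate points was not settled in this range. The limit theorems of [Hotz et al., 2024] and [Nakabayashi, 2026] concern $\alpha=2$.

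**Origin of the tools.** The reduction to a small sphere in Lemma 1 is used in [Lytchak and Huckemann, 2025]. Second differences detect the cut locus in [Cordero-Erausquin et al., 2001]. The excess is a variant of the hinged energy of heat kernel asymptotics, whose fourth order degeneracy at conjugate points is well known [Neel and Stroock, 2004, Barilari et al., 2012].

### 2.2 Gradient of the functional

The following extends [Pennec, 2004, Theorem 2]. The argument is that of [Lytchak and Huckemann, 2025, Theorem 4.4]. Derivatives are taken in the sense of Gateaux, which is ordinary differentiability when the dimension is finite and $\alpha\ge1$.

**Theorem 1 (Gradient of $V_\alpha$).** *If $\alpha\le1$, assume that $P(\{y\})=0$ and $\int\ell^{\alpha-1}dP<\infty$. Then $V_\alpha$ is differentiable at $y$ if and only if $P(N(y))=0$, and in that case*
$$\operatorname{grad}V_\alpha(y)=-\alpha\int_{z\ne y}\ell^{\alpha-2}\,\overrightarrow{yz}\,dP(z).\tag{5}$$

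**Proof:** For $|v|=1$ and small $t$, the quotient $|d(\exp_ytv,z)^\alpha-\ell^\alpha|/t$ is at most $\alpha(1+\ell)^{\alpha-1}$ if $\alpha>1$, and at most $\ell^{\alpha-1}$ if $\alpha\le1$. An atom at $y$ contributes nothing in the limit when $\alpha>1$. By dominated convergence, the one-sided derivative of $V_\alpha$ along $v$ is $-\alpha\int_{z\ne y}\ell^{\alpha-1}L_z^0(v)\,dP$.

If $P(N(y))=0$, this is linear in $v$ and gives (5). Conversely, if it is linear, each nonnegative function $\ell^{\alpha-1}(L_z^0(b_j)+L_z^0(-b_j))$ has integral zero. Hence $P(N(y))=0$. ∎

### 2.3 Characterizing a central primitive

Our main result is proved in Appendix A.

**Theorem 2 (Characterization of central primitives).** *Let $\mathcal M$ be as in Section 1.1, and let $y$ be a central primitive of order $\alpha$ of $P$. Assume that $\alpha>4/3$, or more generally that*
$$P(B(y,r))=o\big(r^{4/3-\alpha}\big)\qquad(r\to0).\tag{6}$$
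*Then:*

*(a) The set $C(y)\cup N(y)$ has probability zero.*

*(b) The barycentric equation holds:*
$$\int_{z\ne y}d(y,z)^{\alpha-2}\,\overrightarrow{yz}\,dP(z)=0.\tag{7}$$

*(c) If $\exp_y$ is defined on all of $T_y\mathcal M$, every atom $z\ne y$ of $P$ is joined to $y$ by exactly one minimizing geodesic.*

For $\alpha=4/3$, condition (6) says that $y$ is not an atom. For the median, it reads $P(B(y,r))=o(r^{1/3})$. In finite dimension $n\ge2$, it holds for every $\alpha>0$ if $P$ has a bounded density near $y$.

The existence statement in (c) is of interest in infinite dimension, where two points of a complete manifold need not be joined by a minimizing geodesic [Grossman, 1965].

**Corollary 1 (Empirical central primitives).** *Let $\mathcal M$ be geodesically complete, of finite or infinite dimension, and let $y$ be a local minimizer of $\sum_{i=1}^k d(\cdot,x_i)^\alpha$. Assume that $\alpha>4/3$, or that $\alpha>0$ and $y$ is none of the $x_i$. Then no $x_i$ lies in $C(y)$, each $x_i\neq y$ is joined to $y$ by a unique minimizing geodesic, and $\sum_{x_i\ne y}d(y,x_i)^{\alpha-2}\,\overrightarrow{yx_i}=0$.*

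### 2.4 The points that can carry mass

In this subsection and the next, $\mathcal M$ is complete and of finite dimension $n\ge2$.

**Definition 2 (Order of a point).** For $z\ne y$, take $\rho\le\ell/2$. The *order* $m(z)\in[2,\infty]$ is the infimum of the numbers $m\ge2$ for which there exist a unit vector $u_0$ and $c>0$ with
$$e_z(u)\ge c\,|u-u_0|^m\quad\text{for all unit vectors }u.\tag{8}$$

Points reached by several minimizing geodesics have infinite order. Appendix B shows that the order does not depend on $\rho$, that $m(z)=2$ outside $C(y)$, and that $m(z)\ge4$ on $C(y)$. It also proves the next theorem.

**Theorem 3 (Exact description).** *Let $\mathcal M$ be complete, of finite dimension $n\ge2$. Let $1<\beta<2$, $0<\alpha\le\beta$ and $m=\beta/(\beta-1)$.*

*(a) If $y$ is a central primitive of order $\alpha$ of $P$ and $P(B(y,r))=O(r^{\beta-\alpha})$, then $m(z)\le m$ for $P$-almost every $z\ne y$.*

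*(b) Conversely, let $m(z)\le m$. There is a compactly supported probability $P$ with $P(\{z\})>0$ and $P(B(y,r))=O(r^{\beta-\alpha})$ for which $y$ is the unique global minimizer of $V_\alpha$. If $\beta=\alpha$, it can be chosen with three points of support.*

For $\beta=\alpha$ the condition on small balls is empty, and we obtain a purely geometric criterion.

**Corollary 2.** *On such a manifold, let $1<\alpha<2$. The set $C(y)$ is negligible for every law having $y$ as a central primitive of order $\alpha$ if and only if every $z\in C(y)$ satisfies $m(z)>\alpha/(\alpha-1)$.*

**Example on surfaces.** Near an isolated zero, the excess is a smooth nonnegative function of one angle. Its order is therefore even or infinite. If $C(y)$ has a point of finite order and $2k$ is the least such order, the cut locus can carry mass exactly when $\alpha\le2k/(2k-1)$. (For $\alpha\le1$, a large atom at $y$ always makes $y$ a minimizer.) The thresholds above 1 thus belong to the sequence $4/3,\,6/5,\,8/7,\dots$

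### 2.5 Optimality of the exponent

**Theorem 4 (Sharpness).** *Every connected manifold of finite dimension $n\ge2$ has a complete metric with points $y$ and $z\in C(y)$ such that $m(z)=4$. For this metric and every $0<\alpha\le4/3$, there is a probability $P$ such that $y$ is the unique global minimizer of $V_\alpha$, while*
$$P(B(y,r))=O(r^{4/3-\alpha})\qquad\text{and}\qquad P(C(y))>0.$$

**Proof:** The second statement follows from the first and Theorem 3(b) with $\beta=4/3$.

Take a smooth map $f:\mathcal M\to\mathcal S_n$ that sends a relatively compact coordinate ball $U$ diffeomorphically onto $\mathcal S_n\setminus\{q\}$, and the rest of $\mathcal M$ to $q$. Let $\gamma:[0,\pi]\to U$ be the lift of a half great circle avoiding $q$, with endpoints $y$ and $z$. Let $\chi\ge0$ be smooth, zero near $\gamma$, and equal to 1 outside a compact subset of $U$. With $g_1$ any complete metric, the metric $g=f^*g_{\mathcal S_n}+\chi g_1$ is complete. The map $f$ is then 1-Lipschitz, and is a local isometry near $\gamma$. So $\gamma$ is minimizing and has conjugate endpoints.

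Let $(\tau,x)$ be Fermi coordinates around a slight extension of $\gamma$. Choose a smooth function $\psi\ge0$ that vanishes exactly on $\gamma$ and equals $|x|^2+k(\tau)$ near $\gamma$, where $k\geq0$ vanishes exactly on $[0,\pi]$. Put $\tilde g=(1+\psi^2)^2g$. This metric is complete, and $\gamma$ is its only minimizing geodesic from $y$ to $z$. It agrees with $g$ to order three along $\gamma$, so the endpoints remain conjugate. Hence $z\in C(y)$ and $m(z)\ge4$.

Let $u_0=\dot\gamma(0)$, and let $u$ be close to $u_0$. The exponential chart of $\tilde g$ is bi-Lipschitz near $y$. The $\tilde g$-geodesic of direction $u$ therefore satisfies $|x|\ge c|u-u_0|$ at all times in $[\rho/2,\rho]$. Its $g$-length up to time $\rho$ is thus at most $\rho-c'|u-u_0|^4$. Since $\tilde g\ge g$, the triangle inequality for $g$ shows that the excess for $\tilde g$ is at least $c'|u-u_0|^4$. Away from $u_0$ the excess is positive and continuous. So (8) holds with $m=4$. ∎

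## 3 The case of connected Lie groups

### 3.1 Bi-invariant metrics

On a compact group with a bi-invariant metric, every cut point is reached by several minimizing geodesics. We recall the classical argument. If the differential of $\exp$ is singular at $X$, then $\operatorname{ad}X$ has eigenvalues $\pm2\pi ik$ for some integer $k\ne0$. A nonzero vector $Y$ in a corresponding real invariant plane satisfies $\operatorname{Ad}(\exp X)Y=Y$ and $[X,Y]\ne0$. The vectors $\operatorname{Ad}(\exp sY)X$ then vary with $s$, but have the same norm and the same exponential.

All cut points thus have infinite order, and the cut locus of a central primitive is negligible for every $\alpha>1$.

### 3.2 Example with 3D rotations

The threshold changes when the metric is only left invariant. For a curve $R(t)$ in $SO_3$, let $\omega$ be the angular velocity in the body frame. Define the squared speed to be $\omega_1^2+\omega_2^2+\lambda^2\omega_3^2$. Let $R_\varphi$ be the rotation of angle $\varphi$ around the third basis vector $\mathbf k$. The cut loci of these metrics are described in [Podobryaev and Sachkov, 2016]. We need the order of one of their points, which we compute directly.

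**Theorem 5 (Rotations).** *Let $\lambda>\sqrt2$, $\varphi_0=2\pi/\lambda^2$ and $z_\pm=R_{\pm\varphi_0}$. Then $z_\pm$ are cut points of the identity, of order 4. For the law*
$$P=(1-2p)\,\delta_{\rm Id}+p\,\delta_{z_+}+p\,\delta_{z_-},$$
*the identity is a strict local minimizer of $V_\alpha$ whenever $\alpha<4/3$ and $0<p<1/2$. It is the unique global minimizer when $\alpha\le4/3$ and $p$ is small enough.*

**Proof:** Consider a curve from $\mathrm{Id}$ to $R_\varphi$. Its projection $R(t)\mathbf k$ is a loop on the unit sphere, of length $L$ and holonomy angle $A$. With $\Theta=\int\omega_3\,dt$, we have $\varphi\equiv\Theta+A \pmod{2\pi}$. The squared length of the curve is at least $L^2+\lambda^2\Theta^2$.

If $L<2\pi$, define $a\in[0,2\pi)$ by $L^2=a(4\pi-a)$. Then $A$ has a representative with $|A|\le a$. For simple loops, this follows from the Gauss–Bonnet formula and the isoperimetric inequality. For general loops, approximate by geodesic polygons and split these into simple loops; $a$ is superadditive in $L$ because it is convex and vanishes at 0.

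Take $\varphi=\varphi_0<\pi$ and put $\ell=\lambda\varphi_0$. If $L<2\pi$ and $a\le\varphi_0$, then $|\Theta|\ge\varphi_0-a$, so the squared length is at least
$$a(4\pi-a)+\lambda^2(\varphi_0-a)^2=\ell^2+(\lambda^2-1)a^2 .$$
Otherwise it is at least $L^2\ge\varphi_0(4\pi-\varphi_0)=\ell^2+(\lambda^2-1)\varphi_0^2$. Since $a\ge L^2/4\pi$, in all cases
$$(\text{length})^2\ge\ell^2+(\lambda^2-1)\min\big(L^2/4\pi,\ \varphi_0\big)^2.\tag{9}$$

Thus the arc $\{R_\varphi:0\le\varphi\le\varphi_0\}$ is the only minimizing geodesic to $z_+$. Call $u_0$ its unit initial velocity. The geodesic sphere of radius $\rho$ is orthogonal to this arc, so the map $u\mapsto\exp_{\rm Id}(\rho u)\mathbf k$ is an immersion at $u_0$. For $u$ near $u_0$, every curve through $\exp_{\rm Id}(\rho u)$ therefore has $L\ge c|u-u_0|$. By (9), $m(z_+)\le4$.

For $\varphi>\varphi_0$, lift a small circle of holonomy $a$, travelled at constant speed, with $\omega_3$ constant and $\Theta=\varphi-a$. The lift reaches $R_\varphi$ and has squared length
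$$\lambda^2\varphi^2-2\lambda^2(\varphi-\varphi_0)a+(\lambda^2-1)a^2,$$
which is less than $\lambda^2\varphi^2$ for small $a>0$. So $z_+$ is a cut point and $m(z_+)=4$. The same holds for $z_-$, with direction $-u_0$.

Finally, apply inequality (10) of Appendix B to $z_+$ and $z_-$. The linear terms cancel. With $t=d(\mathrm{Id},x)$ and $C$ independent of $p$, we obtain
$$V_\alpha(x)-V_\alpha(\mathrm{Id})\ge(1-2p)\,t^\alpha-Cp\min(1,t)^{4/3}.$$
Both assertions follow. ∎

For instance, take $\lambda=2$ and the three rotations of angles $0$ and $\pm\pi/2$ around $\mathbf k$. For every $\alpha<4/3$, the identity is an empirical central primitive, and two thirds of the sample lie in its cut locus.

## 4 Discussion

The threshold results from a competition at small distances $t$ from $y$. An atom at $y$ raises the functional by a multiple of $t^\alpha$. A cut point of finite order $m$ lowers it by a multiple of $t^{m/(m-1)}$. Since no cut point has order less than 4, the cut locus always prevails above $\alpha=4/3$. The general argument uses only a neighborhood of $y$ and variations of a single geodesic, which is why it needs neither completeness nor compact balls.

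Equation (7) is a necessary condition for a minimum, not a sufficient one. For points that no minimizing geodesic reaches, we only prove that the distance is almost surely differentiable at $y$; existence of a geodesic is proved for atoms, under the hypothesis of Theorem 2(c). In infinite dimension, we obtain injectivity of the differential of the exponential map, not invertibility. Weak Riemannian metrics and manifolds with boundary are not treated.

## A Proof of the characterization

### General idea

Minimality bounds the average defect from above. Each cut point has a defect bounded from below along some basis vector. Fatou's lemma shows that the two bounds are compatible only if the cut locus is negligible.

### Bounding the average defect

**Lemma 2.** *Let $y$ be a central primitive of order $\alpha$ and let $1<\beta<2$. If $P(B(y,r))=o(r^{\beta-\alpha})$, then*
$$\sup_{|v|=t}\ \int_{\ell\ge2\rho}\ell^{\alpha-1}D_z(v)\,dP(z)=o(t^\beta).$$
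*The same statement holds with $O$ in place of $o$ in both the hypothesis and the conclusion.*

**Proof:** Let $|v|=t\le\rho/2$ and
$$\Delta_z=d(\exp_yv,z)^\alpha+d(\exp_y(-v),z)^\alpha-2\ell^\alpha .$$
For small $t$, minimality gives $\int\Delta_z\,dP\ge0$.

If $z$ is far, both distances differ from $\ell$ by at most $t\le\ell/4$. Taylor's formula and Lemma 1 give, uniformly in $z$ and $v$,
$$\Delta_z=-\alpha\,\ell^{\alpha-1}D_z(v)+O(\ell^{\alpha-1}t^2).$$
The factor $\ell^{\alpha-1}$ is integrable on the set of far points.

If $z=\exp_yw$ with $|w|=\ell<2\rho$, then (1) gives
$$\Delta_z\le|w+v|^\alpha+|w-v|^\alpha-2|w|^\alpha+Ct^2\le C't^2\max(t,\ell)^{\alpha-2}+Ct^2.$$
For the last inequality, bound the Hessian of $|\cdot|^\alpha$ by a multiple of $\ell^{\alpha-2}$ when $\ell\ge2t$, and bound the two positive terms by $(3t)^\alpha$ otherwise.

For $\alpha\ge2$, these points contribute at most $O(t^2)$. For $\alpha<2$, Fubini's theorem gives
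$$t^2\int\max(t,\ell)^{\alpha-2}dP=(2-\alpha)\,t^2\int_t^\infty r^{\alpha-3}P(B(y,r))\,dr .$$
Since $\beta<2$, this is $o(t^\beta)$ or $O(t^\beta)$, according to the hypothesis. Inserting these estimates in $\int\Delta_z\,dP\ge0$ proves the lemma. ∎

### Bounding the defect of a cut point

**Lemma 3.** *If $z\in C(y)\cup N(y)$, there is an index $j$ such that $\liminf_{t\downarrow0}t^{-4/3}D_z(tb_j)>0$.*

**Proof:** Convexity gives $L_z\ge L_z^0$. So if $z\in N(y)$, then $D_z(tb_j)\ge ct$ for some $j$ and $c>0$.

Otherwise, there are a minimizing geodesic to $z$ with unit initial velocity $u_0$ and a unit vector $a$ in the kernel of the differential of $\exp_y$ at $\ell u_0$. By the Gauss lemma, $a\perp u_0$. For small $s$, put
$$u_s=u_0\cos s+a\sin s,\qquad\gamma_s(\tau)=\exp_y(\tau u_s),\qquad z_s=\gamma_s(\ell).$$
Then $d(z_s,z)=O(s^2)$.

Fix a small $\delta\in(0,\ell-\rho)$ and let $w_s=\gamma_s(\ell-\delta)$. For $\delta$ small enough, $d$ is smooth near $(w_0,z)$ and $\gamma_s$ is minimizing from $w_s$ to $z_s$. The function $h(s)=d(w_s,z)-\delta$ is smooth and $h(0)=0$. By the triangle inequality, $0\le e_z(u_s)\le h(s)$.

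Write $\nabla_1$ for the gradient in the first variable. The vector $\nabla_1d(w_s,z_s)=-\dot\gamma_s(\ell-\delta)$ is orthogonal to $\partial_sw_s$, again by the Gauss lemma. Hence
$$h'(s)=\big\langle\nabla_1d(w_s,z)-\nabla_1d(w_s,z_s),\ \partial_sw_s\big\rangle=O(s^2).$$
So $h=O(|s|^3)$. As $h$ is smooth and nonnegative, its cubic coefficient vanishes, and $e_z(u_s)\le Cs^4$.

Choose $j$ with $c=|\langle a,b_j\rangle|>0$. For small $s>0$, inequality (3) gives $D_z(tb_j)\ge\frac c2st-Cs^4$. Taking $s=(ct/4C)^{1/3}$ yields $D_z(tb_j)\ge\frac c4(c/4C)^{1/3}\,t^{4/3}$. ∎

### Conclusion

**Proof of Theorem 2(a).** Let $t_k=1/k$. By Lemma 2 with $\beta=4/3$ and Fatou's lemma, for every $j$,
$$\int_{\ell\ge2\rho}\ell^{\alpha-1}\liminf_k t_k^{-4/3}D_z(t_kb_j)\,dP(z)=0 .$$
Outside a Borel null set, all these countably many lower limits vanish. By Lemma 3, that null set contains $C(y)\cup N(y)$.

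**Proof of (b).** If $\alpha\le1$, condition (6) implies $P(\{y\})=0$. It also bounds the integral of $\ell^{\alpha-1}$ over $\{2^{-k-1}\le\ell<2^{-k}\}$ by $C2^{-k/3}$. So Theorem 1 applies for every $\alpha$. By (a), $V_\alpha$ is differentiable at $y$, and its gradient vanishes there by minimality. This is (7).

**Proof of (c).** Uniqueness follows from (a), and existence is clear if $\ell<2\rho$. For a far atom, we adapt the Hopf–Rinow argument in the spirit of [Ekeland, 1978].

Lemma 2 gives $\sup_{|v|=t}D_z(v)=o(t)$. Taking $v$ parallel to $u-u'$ in (3), we get
$$t\,|u-u'|\le e_z(u)+e_z(u')+o(t),$$
uniformly in $u,u'$. Every sequence of unit vectors whose excess tends to 0 is therefore a Cauchy sequence. So $e_z$ has a zero $u_0$.

Put $\gamma(\tau)=\exp_y(\tau u_0)$. Let $T$ be the largest $\tau\in[\rho,\ell]$ with $d(\gamma(\tau),z)=\ell-\tau$, and suppose that $T<\ell$. Define $\tilde e$ and $\tilde L$ as in (2), at the base point $\gamma(T)$ and with a small radius $\tilde\rho\le(\ell-T)/2$. Let $a=\dot\gamma(T)$.

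For small $\eta>0$, the triangle inequality gives $d(\gamma(T-\eta),z)\ge\ell-T+\eta$. By Lemma 1, $\tilde L(-\eta a)\le-\eta+O(\eta^2)$. Take unit vectors $u_k$ with $\tilde e(u_k)\to0$. Then $\liminf\langle u_k,a\rangle\ge1-O(\eta)$ for every small $\eta$, so $u_k\to a$ and $\tilde e(a)=0$. This means that $d(\gamma(T+\tilde\rho),z)=\ell-T-\tilde\rho$, contradicting the choice of $T$. Hence $T=\ell$, and $\gamma$ is a minimizing geodesic to $z$. ∎

## B Proof of the exact description

In this appendix, $\mathcal M$ is complete and of finite dimension $n\ge2$. The zeros of $e_z$ are then exactly the unit initial velocities of the minimizing geodesics to $z$.

### Order and defect

**Lemma 4.** *Let $z$ be far, $2\le m<\infty$ and $\beta=m/(m-1)$.*

*(i) If $m(z)\le m$, then $e_z$ has a unique zero $u_0$. For every $\alpha>0$ and all small $v$,*
$$d(\exp_yv,z)^\alpha\ge\ell^\alpha-\alpha\ell^{\alpha-1}\langle u_0,v\rangle-C|v|^\beta.\tag{10}$$

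*(ii) If $m(z)>m$, then $t^{-\beta}\sum_jD_z(tb_j)\to\infty$ as $t\downarrow0$.*

**Proof:** If $e_z$ has two zeros, then $m(z)=\infty$ and (ii) follows from (3). Assume that it has a single zero $u_0$. The point $\exp_y(\rho u_0)$ is interior to a minimizing geodesic ending at $z$, so it lies outside $C(z)$. Thus $e_z$ is smooth near $u_0$.

For $w\perp u_0$, put $u(w)=(u_0+w)/|u_0+w|$ and
$$\phi(r)=\min_{|w|=r}e_z(u(w)).$$
Let $\phi_k(r)$ be the same minimum for the Taylor polynomial of degree $k$ of $w\mapsto e_z(u(w))$. Then $\phi=\phi_k+O(r^{k+1})$. The function $\phi_k$ is semialgebraic. Near $0^+$, it is therefore either identically zero or asymptotic to $cr^\theta$, with $c\ne0$ and $\theta$ rational [Bochnak et al., 1998].

There are thus two cases. Either $\phi(r)\sim cr^\theta$ with $c>0$ and $\theta\ge2$, or $\phi(r)=O(r^k)$ for all $k$. In the first case, $m(z)=\theta$ and (8) holds with this exponent, since $e_z$ is bounded below away from $u_0$. In the second case, $m(z)=\infty$.

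(i) If $m(z)\le m$, then (8) holds with exponent $m$. By Young's inequality,
$$L_z(v)\le\langle u_0,v\rangle+\sup_{r\ge0}\big(r|v|-cr^m\big)\le\langle u_0,v\rangle+C|v|^\beta .$$
Lemma 1 and Taylor's formula for the $\alpha$-th power give (10).

(ii) If $m(z)>m$, then $\phi(r)=o(r^m)$. Fix $\Lambda>0$ and let $r=\Lambda t^{1/(m-1)}$. For small $t$, there is a unit vector $u$ with $e_z(u)=\phi(r)$ and $|u-u_0|\ge r/2$. Some $j$ satisfies $|\langle u-u_0,b_j\rangle|\ge r/(2\sqrt n)$. By (3),
$$\sum_jD_z(tb_j)\ge\frac{tr}{2\sqrt n}-o(r^m)=\Big(\frac{\Lambda}{2\sqrt n}-o(1)\Big)t^\beta .$$
Since $\Lambda$ is arbitrary, (ii) follows. ∎

By Lemmas 1 and 4, $m(z)\le m$ holds if and only if
$$2\ell-d(\exp_yv,z)-d(\exp_y(-v),z)\le C|v|^\beta\quad\text{for small }v.$$
This condition does not involve $\rho$. Outside $C(y)$, the distance to $z$ is smooth near $y$, so $m(z)=2$. On $C(y)$, Lemma 3 rules out every $\beta>4/3$, so $m(z)\ge4$.

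### A law that anchors the minimum

**Lemma 5.** *Let $0<\alpha\le\beta<2$. There are $c>0$ and a compactly supported probability $\nu$ with $\nu(B(y,r))=O(r^{\beta-\alpha})$ such that, for all $x$,*
$$\int\big(d(x,z)^\alpha-d(y,z)^\alpha\big)\,d\nu(z)\ge c\min(1,d(x,y))^\beta .$$
*If $\beta=\alpha$, one can take $\nu=\delta_y$.*

**Proof:** The case $\beta=\alpha$ is clear. Let $\kappa=\beta-\alpha>0$, and let $r_0\le\min(1,\rho/2)$. Let $W$ be a rotation invariant random vector of $T_y\mathcal M$ with $\Pr(|W|\le r)=(r/r_0)^\kappa$ for $r\le r_0$. We take for $\nu$ the law of $\exp_yW$.

For $|v|=t$, the average of $|v-w|^\alpha$ over the sphere $|w|=r$ is symmetric in $(t,r)$. It is at least $\max(t,r)^\alpha$, because $|\cdot|^\alpha$ is subharmonic in dimension $n\ge2$. For $t\le4r_0$, keeping only the event $|W|\le t/8$ gives
$$\mathbf E\big[\,|v-W|^\alpha-|W|^\alpha\big]\ge(1-8^{-\alpha})\,t^\alpha\,(t/8r_0)^\kappa\ge c_1t^\beta,$$
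with $c_1>0$ independent of $r_0$.

By (1), replacing $|v-W|$ with the Riemannian distance changes the left side by at most $Ct^2\le C(4r_0)^{2-\beta}t^\beta$. For small $r_0$, this is at most $c_1t^\beta/2$. Finally, if $d(x,y)\ge4r_0$, the integrand of the lemma is at least $(3^\alpha-1)r_0^\alpha$ on the support of $\nu$. ∎

### Conclusion

**Proof of Theorem 3(a).** By the $O$ version of Lemma 2 and Fatou's lemma, $\liminf_kt_k^{-\beta}\sum_jD_z(t_kb_j)$ is finite for almost every far $z$, where $t_k=1/k$. Lemma 4(ii) then gives $m(z)\le m$. The other points $z\ne y$ have order 2.

**Proof of (b).** Take $\rho\le\ell/2$, and let $u_0$ be the zero of $e_z$. Put
$$z'=\exp_y(-\rho u_0),\qquad Q=\delta_z+(\ell/\rho)^{\alpha-1}\delta_{z'} .$$
By (1),
$$d(\exp_yv,z')^\alpha=\rho^\alpha+\alpha\rho^{\alpha-1}\langle u_0,v\rangle+O(|v|^2).$$
Multiply this by $(\ell/\rho)^{\alpha-1}$ and add (10). The linear terms cancel. Hence the function
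$$G(x)=\int\big(d(x,\cdot)^\alpha-d(y,\cdot)^\alpha\big)\,dQ$$
is at least $-C\,d(x,y)^\beta$ near $y$. It is also bounded below on $\mathcal M$. After increasing $C$, we have $G(x)\ge-C\min(1,d(x,y))^\beta$ everywhere.

Take $\nu$ and $c$ from Lemma 5 and $0<\varepsilon<c/C$. Let $P$ be the probability proportional to $\nu+\varepsilon Q$. Then $V_\alpha(x)>V_\alpha(y)$ for all $x\ne y$. Moreover, $P(\{z\})>0$ and $P(B(y,r))=O(r^{\beta-\alpha})$. When $\beta=\alpha$, the support of $P$ is $\{y,z,z'\}$. ∎
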